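\documentclass{amsart}
\usepackage{amsmath,amssymb}

\begin{document}

\title[Inverse Regression with Infinite Error Variance]{Linear Functionals in Inverse Regression Models with a Bounded Signal and Infinite Error Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In inverse regression with random design, the plug-in estimator of a linear functional $\langle f,K^*\gamma\rangle$ is root-$n$ consistent without any smoothness, provided the error variance is finite. We determine how far this proviso can be relaxed. The known error density $\psi$ is a bounded normal scale mixture with regularly varying tails, and the signal $Kf$ ranges over a uniformly bounded class that is $L^2$-dense in some sup-norm ball. Uniform root-$n$ consistency turns out to be possible if and only if the variance is finite or $\int(1+u^2)^{-1}\log\hat\psi(u)\,du>-\infty$. For symmetric stable errors this means an index below 1 or equal to 2. When the variance is infinite and $-\log\hat\psi(u)\sim(bu)^p$, $1\le p\le2$, we find the asymptotic minimax mean squared error, including its constant. For standard Cauchy errors it is $4\pi^{-2}\|\gamma\|^2n^{-1}\log\log n$. For $p>1$ the constant comes from a free boundary problem, which we solve explicitly.
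\end{abstract}

\maketitle

\section{\textbf{Introduction}}

The noise in a regression model with error density $\psi$ can be measured in two ways. The variance $\sigma^2$ governs estimators that are linear in the responses, and the Fisher information $I(\psi)$ governs the convolution theorem. Klaassen, Lee \& Ruymgaart (2002), henceforth KLR, pass from the first to the second when estimating a linear functional of an indirectly observed function $f$. They start from the plug-in estimator, which is $\sqrt n$-consistent for every $f$ as soon as $\sigma^2<\infty$. A one-step correction then attains the information bound, under decay conditions on the Fourier coefficients of $f$. The variance is absent from their conclusion, and the Cauchy density meets all their conditions on the errors except the one on moments. It is natural to expect that some robust starting estimator will do what the plug-in estimator does, without any moments.

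In this paper we find out when that is so. The signal $Kf$ is bounded but otherwise unrestricted, in the sense of Section 2, and $\psi$ is a known bounded normal scale mixture with regularly varying tails. This covers the Student and the nonnormal symmetric stable laws. Theorem 1 says that, for infinite variance, a uniformly $\sqrt n$-consistent estimator exists exactly when the logarithmic integral of the characteristic function $\hat\psi$ converges. The weight of the tails does not enter this criterion. Stable errors of index $1/2$ allow the parametric rate, and those of index $3/2$ do not.

Theorem 2 gives the price of infinite variance when $-\log\hat\psi(u)\sim(bu)^p$ with $1\le p\le2$. For the functional $\langle Kf,\gamma\rangle$ the minimax mean squared error is asymptotic to
\begin{equation}
\frac{\|\gamma\|^2}{n}\int_{-L_n}^{L_n}y^2\psi(y)\,dy . \tag{1.1}
\end{equation}
The level $L_n$ is explicit and depends only on $n$, $b$ and $p$, not on the bound for the signal. It equals $(2b/\pi)\log\log n$ for $p=1$, and is a multiple of $(\log n/\log\log n)^{1-1/p}$ for $p>1$. An optimal estimator behaves as if it could see the errors and discard those beyond $L_n$. It cannot trim sooner, because its bias is an analytic function of the signal value. A bias of order $n^{-1/2}$ on a short interval forces a small bias all the way to $L_n$.

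That a finite information bound may be unattainable was shown by Ritov \& Bickel (1990). We use randomly drawn rough regression functions, as in Robins \& Ritov (1997), to turn the problem into one about the mean of a mixing distribution. For such problems Donoho \& Liu (1991) and Polyanskiy \& Wu (2021) express the minimax risk, up to constant factors, through a modulus of continuity. The duality between bias-variance bounds and least favorable mixtures, and its combination with complex analysis, are taken from the latter paper. Linear functionals in deconvolution are treated by Pensky (2014), among others, and van Es \& Uh (2002) found a change at the Cauchy law in the limit theory of deconvolution kernel estimators. We have not found the criterion of Theorem 1 or the risk (1.1) in the literature, even as an order of magnitude.

Our lower bounds concern classes with no quantitative smoothness. For H\"older smoothness above $1/2$ and a regular design, regular error densities matter only through $I(\psi)$ (Grama \& Nussbaum (2002)). Accordingly, we do not claim that the theorem of KLR fails for Cauchy errors when all of its decay conditions are kept. We do show, in Section 6.2, that one of those conditions, absolute summability of the coefficients, is not enough even for $\sqrt n$-consistency. Section 3 reduces the problem to a single observation, Section 4 contains the function theory, and the theorems are stated and proved in Section 5.
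\bigskip

\textbf{Example. } In the cable problem of KLR the load $f$ and the shape $g=Kf$ are related by $-g''=f$, $g(0)=g(1)=0$, and the design is uniform on $[0,1]$. Suppose we know only that $|g|\le M$, and want to estimate
\begin{equation}
\int_0^1\tfrac12\,t(1-t)f(t)\,dt=\int_0^1g(x)\,dx . \tag{1.2}
\end{equation}
With standard Cauchy errors the information bound is $2/n$. The minimax risk, however, is asymptotic to $4\pi^{-2}n^{-1}\log\log n$, no matter how small $M>0$ is. With the much heavier tails of the stable law of index $1/2$ there is an unbiased estimator with variance $O(1/n)$.

\section{\textbf{The model, the problem, and assumptions}}

Let $\mu$ be a nonatomic probability measure and $K:L^2(\nu)\to L^2(\mu)$ a bounded injective linear operator. The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
\begin{equation}
Y=(Kf)(X)+\varepsilon , \tag{2.1}
\end{equation}
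$X$ has law $\mu$, and $\varepsilon$ is independent of $X$ with known density $\psi$. We estimate
\begin{equation}
\theta(f)=\langle f,\varphi\rangle=\langle Kf,\gamma\rangle,\qquad \varphi=K^*\gamma,\quad 0\ne\gamma\in L^2(\mu). \tag{2.2}
\end{equation}
This includes all functionals treated by KLR. The input $f$ ranges over a class $\mathcal F$ such that, for some $0<M_0\le M<\infty$,
\begin{gather}
\|Kf\|_\infty\le M\ \text{ for all } f\in\mathcal F, \tag{2.3}\\
\text{the closure of $K\mathcal F$ in $L^2(\mu)$ contains }\{g:\|g\|_\infty\le M_0\}. \tag{2.4}
\end{gather}
In the direct model on $[0,1]$ one may take the continuous functions bounded by $M$. For the cable one may take $\{f:\|Kf\|_\infty\le M\}$, since the range of $K$ contains $C_c^\infty(0,1)$. The minimax risk is
\begin{equation}
R_n=\inf_{\hat\theta}\sup_{f\in\mathcal F}\mathbf E_f(\hat\theta-\theta(f))^2 . \tag{2.5}
\end{equation}

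Regarding the errors we assume that, for some random variable $S>0$ and some $a>0$,
\begin{gather}
\psi(y)=\mathbf E\,(2\pi S)^{-1/2}e^{-y^2/(2S)},\qquad\psi(0)<\infty, \tag{2.6}\\
\psi\text{ is regularly varying at infinity with index }-1-a . \tag{2.7}
\end{gather}
Write $\hat h(u)=\int e^{-iuy}h(y)\,dy$ for the Fourier transform. Both $\psi$ and $\hat\psi(u)=\mathbf Ee^{-Su^2/2}$ are even, continuous, positive and strictly decreasing to 0 on $[0,\infty)$. Put
\begin{equation}
\omega(u)=-\log\hat\psi(u),\qquad V(L)=\int_{-L}^Ly^2\psi(y)\,dy . \tag{2.8}
\end{equation}

The letters $C$ and $c$ denote generic positive constants. They may depend on the model and on auxiliary parameters that are held fixed, but not on $n$, $L$, $f$ or the function $T$ below. We will use some standard consequences of (2.7); see Bingham \emph{et al.} (1987, Chapter 1). The function $1/\psi$ grows polynomially, $\psi(y-t)/\psi(y)\to1$ as $|y|\to\infty$ uniformly for bounded $t$, and
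\begin{equation}
\psi(y/2)\le C\psi(y),\qquad \psi(y-t)\le C(1+|t|)^C\psi(y),\qquad y,t\in\mathbb R. \tag{2.9}
\end{equation}
(For the second inequality, distinguish $|y|\ge2|t|$ from $|y|<2|t|$.) If $\sigma^2=\mathbf E\varepsilon^2=\infty$, then $a\le2$, $V$ is regularly varying with index $2-a$, and
\begin{equation}
V(L)\to\infty,\qquad V(L)=o(L^2),\qquad\mathbf E\min(\varepsilon^2,L^2)=O(V(L)),\qquad\text{as }L\to\infty . \tag{2.10}
\end{equation}

For the exact risk we will assume in addition that
\begin{equation}
\omega(u)\sim(bu)^p\ \text{ as }u\to\infty,\qquad\text{for some } b>0,\ 1\le p\le2 . \tag{2.11}
\end{equation}
In that case define
\begin{equation}
L_n=\begin{cases}\dfrac{2b}{\pi}\log\log n, & p=1,\\[3mm]
bp\beta\left\{\dfrac{p\log n}{2(p-1)^2\beta\log\log n}\right\}^{1-1/p}, & 1<p\le2,\end{cases} \tag{2.12}
\end{equation}
where
\begin{equation}
\beta=\frac{\Gamma((p-1)/2)}{\sqrt\pi\,\Gamma(p/2)} . \tag{2.13}
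\end{equation}

\section{\textbf{Construction of an estimator and of a lower bound}}

For a real function $T$ with $\|T\|_\psi^2=\int T^2\psi<\infty$ let
\begin{equation}
PT(t)=\mathbf E\,T(t+\varepsilon)=\int T(y)\psi(y-t)\,dy . \tag{3.1}
\end{equation}
By (2.9), $PT$ is continuous and of polynomial growth. Our estimators have the form
\begin{equation}
\hat\theta_T=\frac1n\sum_{i=1}^n\gamma(X_i)T(Y_i), \tag{3.2}
\end{equation}
so that their bias on $\mathcal F$ is at most $\|\gamma\|\sup_{|t|\le M}|PT(t)-t|$. The choice $T(y)=y$ is the plug-in estimator.

We start by trimming. Given $\xi>1$, fix an odd $C^\infty$ function $H$ with $H(t)=t$ on $[0,1]$, $0\le H(t)\le t$ for $t\ge0$, and $H(t)=0$ for $t\ge\xi$. Put $H_L(t)=LH(t/L)$.
\medskip

\textbf{Lemma 1. } \emph{Let $\kappa$ be an even probability density with finite variance such that $\hat\kappa/\hat\psi$ is bounded. Let $T_L$ be the inverse Fourier transform of $\hat H_L\hat\kappa/\hat\psi$. Then $T_L$ is real and bounded, and $PT_L=H_L*\kappa$. If $\sigma^2=\infty$, then $\sup|T_L-H_L|=o(V(L)^{1/2})$ as $L\to\infty$.}

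\textbf{Proof. } The first assertions hold because $\hat H_L(u)=L^2\hat H(Lu)$ is integrable. Treating $|u|\le1$ and $|u|>1$ separately, we find
\[
|\hat\kappa(u)/\hat\psi(u)-1|\le C\,\mathbf E\min(1,u^2\varepsilon^2).
\]
By (2.10), at $u=w/L$ this is at most $C(1+w^2)V(L)/L^2$. Hence
\[
\sup|T_L-H_L|\le C\frac{V(L)}L\int(1+w^2)|\hat H(w)|\,dw=o(V(L)^{1/2}).\qquad\Box
\]

Conversely, a small bias on $[-L,L]$ costs at least the truncated variance.
\medskip

\textbf{Lemma 2. } \emph{If $\sigma^2=\infty$, then as $L\to\infty$}
\begin{equation}
\inf\Big\{\|T\|_\psi^2:\ \sup_{|t|\le L}|PT(t)-t|\le1\Big\}\ge(1-o(1))V(L). \tag{3.3}
\end{equation}

\textbf{Proof. } Fix $\xi>1$, and put $J=H_{L/\xi}$ and $B=\{(J\psi)*\psi\}/\psi$. The substitution $s\mapsto y-s$ gives, for $y\neq0$,
\[
B(y)=\int_{|s|<|y-s|}\{J(y-s)+J(s)\}\,\psi(s)\frac{\psi(y-s)}{\psi(y)}\,ds .
\]
In this integral $|y-s|\ge|y|/2$, so the ratio is bounded by (2.9). Moreover $|J(y-s)-J(y)|+|J(s)|\le C\min(|s|,L)$. Therefore
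\[
|B(y)-B_0(y)J(y)|\le C\,\mathbf E\min(|\varepsilon|,L),\qquad B_0(y)=\int_{|s|<|y-s|}\psi(s)\frac{\psi(y-s)}{\psi(y)}\,ds .
\]
The function $B_0$ is bounded and tends to 1 at infinity, by dominated convergence. Since $V(L)\to\infty$, it follows that $\|(B_0-1)J\|_\psi^2=o(V(L))$. For every fixed $A$ we have
\[
\mathbf E\min(|\varepsilon|,L)\le A+C\,\mathbf P(|\varepsilon|>A)^{1/2}V(L)^{1/2},
\]
so this expectation is $o(V(L)^{1/2})$. Thus $\|B\|_\psi\le\|J\|_\psi+o(V(L)^{1/2})$.

If $T$ is as in (3.3), then $tJ(t)\ge J(t)^2$ yields
\[
\|T\|_\psi\|B\|_\psi\ge\int TB\psi=\int(PT)J\psi\ge\|J\|_\psi^2-\|J\|_\psi .
\]
Now use $\|J\|_\psi^2\ge V(L/\xi)\sim\xi^{a-2}V(L)$ and let $\xi\downarrow1$. $\Box$
\medskip

The next lemma shows that a limitation of the special estimators (3.2) applies to all estimators. Write
\begin{equation}
\delta_n=n^{-1/2}\log n . \tag{3.4}
\end{equation}

\textbf{Lemma 3. } \emph{Suppose that, for all large $n$, we have $1\le v_n\le\log n$ and no $T$ satisfies both}
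\begin{equation}
\|T\|_\psi^2\le v_n\quad\text{and}\quad\sup_{|t|\le M_0}|PT(t)-t|\le\delta_n . \tag{3.5}
\end{equation}
\emph{Then $\liminf nR_n/v_n\ge\|\gamma\|^2$. Moreover, for all large $n$ and every estimator $\hat\theta$,}
\begin{equation}
\sup_{f\in\mathcal F}\mathbf P_f\Big(|\hat\theta-\theta(f)|>\tfrac15\|\gamma\|\sqrt{v_n/n}\Big)\ge\tfrac14 . \tag{3.6}
\end{equation}

\textbf{Proof. } In $C[-M_0,M_0]$ the convex set $\{PT:\|T\|_\psi^2\le v_n\}$ is disjoint from the open ball of radius $\delta_n$ around the identity function. By the Hahn--Banach theorem there is a nonzero signed measure $\tau$ on $[-M_0,M_0]$ with
\[
\sqrt{v_n}\,\|(\tau*\psi)/\psi\|_\psi+\delta_n\|\tau\|\le\int t\,d\tau(t),
\]
where $\|\tau\|$ is the total variation. Passing to the odd part of $\tau$ preserves this inequality. After normalization we have an odd $\tau$ with
\begin{equation}
\int t\,d\tau(t)=1,\qquad\|\tau\|\le\frac1{\delta_n},\qquad\int\frac{(\tau*\psi)^2}\psi\le\frac1{v_n} . \tag{3.7}
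\end{equation}

Choose a simple function $\gamma_0$ with $\|\gamma_0\|=1$ and $c_0=\langle\gamma,\gamma_0\rangle>\frac45\|\gamma\|$. Fix $A>0$ and put $s_n=A\sqrt{v_n/n}$. Then $e_n=s_n\|\gamma_0\|_\infty\|\tau\|\to0$. With $\Delta_0$ the unit mass at 0, define for $|s|\le s_n$
\begin{equation}
\Pi_s(x,\cdot)=(1-e_n)\Delta_0+s_n\|\gamma_0\|_\infty|\tau|+s\gamma_0(x)\tau . \tag{3.8}
\end{equation}
For large $n$ this is a probability measure on $[-M_0,M_0]$ with mean $s\gamma_0(x)$. Consider the auxiliary model in which $X$ has law $\mu$, and $Y$ given $X=x$ has density $d_s(x,\cdot)=\Pi_s(x,\cdot)*\psi$. This density is affine in $s$ and at least $(1-e_n)\psi$. By (3.7), the Fisher information for $s$ in one observation is at most $1/\{(1-e_n)v_n\}$.

Apply the van Trees inequality (Gill \& Levit (1995)) with prior density $s_n^{-1}\cos^2(\pi s/(2s_n))$. It gives, for every $\hat\theta$,
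\begin{equation}
\sup_{|s|\le s_n}\mathbf E_s(\hat\theta-c_0s)^2\ge\frac{v_n}n\cdot\frac{c_0^2}{(1-e_n)^{-1}+\pi^2/A^2} . \tag{3.9}
\end{equation}
If $A=1/2$, the $\chi^2$-divergence of $s=s_n$ from $s=0$ is eventually at most $1/(2n)$ per observation. The laws of the two samples are then at total variation distance at most $1/2$. So under one of them $|\hat\theta-c_0s|\ge c_0s_n/2$ has probability at least $1/4$.

Since $A$ may be large in (3.9) and $c_0$ may be close to $\|\gamma\|$, both assertions will follow from
\begin{equation}
\mathbf E_s\mathcal L(\hat\theta-c_0s)\le\sup_{f\in\mathcal F}\mathbf E_f\mathcal L(\hat\theta-\theta(f)) \tag{3.10}
\end{equation}
for lower semicontinuous losses $\mathcal L\ge0$. By monotone convergence we may take $\mathcal L$ bounded and Lipschitz. The risk is then a continuous function of the signal $g\in L^2(\mu)$. By (2.4), the right side of (3.10) dominates the risk at every $g$ with $\|g\|_\infty\le M_0$.

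Divide the level sets of $\gamma_0$ into finitely many cells of measure at most $1/N$. Let $g$ be constant on each cell, with independent values drawn from $\Pi_s(x,\cdot)$. Then $\langle g,\gamma\rangle$ has mean $c_0s$ and variance at most $M_0^2\|\gamma\|^2/N$. With probability at least $1-n^2/N$ the $X_i$ fall in different cells, and on this event the data are distributed as in the auxiliary model. Averaging over $g$ and letting $N\to\infty$, with $n$ fixed, proves (3.10). $\Box$

\section{\textbf{Analytic continuation of the bias}}

In this section (2.11) holds with $b=1$, and $z=x+iy$. The function
\[
m(y)=\int\hat\psi(u)e^{|uy|}\,du
\]
is finite for $|y|<1$ if $p=1$, and for all $y$ if $p>1$. In the latter case put $p'=p/(p-1)$ and
\begin{equation}
Q(y)=\sup_u\,(uy-|u|^p)=(p-1)(|y|/p)^{p'} . \tag{4.1}
\end{equation}
It follows from (2.11) that for every $\eta>0$
\begin{equation}
m(y)\le C_\eta e^{(1+\eta)Q(y)} . \tag{4.2}
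\end{equation}

\textbf{Lemma 4. } \emph{$PT$ extends analytically to $|y|<1$ if $p=1$, and to $\mathbb C$ if $p>1$, with}
\begin{equation}
|PT(z)-z|\le C(1+|z|)^Cm(y)(1+\|T\|_\psi). \tag{4.3}
\end{equation}

\textbf{Proof. } Fourier inversion extends $\psi$ to this region, with $|\psi(z)|\le m(y)$. For $|x|>|y|$ the extension is also given by (2.6), so that $|\psi(z)|\le\psi(\sqrt{x^2-y^2})$. Use the second bound when $|x|>2|y|$ and the first otherwise. Together with (2.9) this gives $|\psi(s-z)|\le C(1+|z|)^Cm(y)\psi(s)$ for real $s$. Insert this in (3.1). $\Box$
\medskip

We need the classical two-constants theorem in the following form.
\medskip

\textbf{Lemma 5. } \emph{Let $U\le0$ be subharmonic in the unit disc, and $U\le-N<0$ on $[-r,r]$, where $0<r<1$. Then for real $\zeta$ with $r<|\zeta|<1$}
\begin{equation}
U(\zeta)\le\frac{N\log|\zeta|}{\log(4/r)} . \tag{4.4}
\end{equation}

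\textbf{Proof. } Let $W(\zeta)$ be the mean of $\log|(1-s\zeta)/(\zeta-s)|$ when $s$ has the arcsine law on $[-r,r]$. This function is continuous in the closed disc, harmonic off the segment, and zero on the circle. On the segment the mean of $-\log|\zeta-s|$ equals $\log(2/r)$, so $W\le\log(4/r)$ there. The maximum principle gives $U\le-NW/\log(4/r)$. For real $\zeta$ with $r<|\zeta|<1$, pairing $s$ with $-s$ shows that $W(\zeta)$ is the mean of
\[
\frac12\log\frac{1-s^2\zeta^2}{\zeta^2-s^2}\ \ge\ -\log|\zeta| .\qquad\Box
\]

For $p>1$ we must find out how far a zero of high order at the origin can hold down an entire function bounded by $e^{Q(y)}$. This is an obstacle problem of the kind studied in potential theory with an external field (Saff \& Totik (1997)). Here it has an explicit solution.
\medskip

\textbf{Lemma 6. } \emph{Let $1<p\le2$, $\ell=p\beta$ and $k_0=(p-1)\beta$. There is an odd conformal map $\Phi$ of the unit disc onto a Jordan domain $\Omega\subset\{|x|<\ell\}$, with nonnegative Taylor coefficients that sum to $\ell$. There is also a subharmonic function $\check Q$ on $\mathbb C$ such that}
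\begin{gather}
\check Q(z)\le Q(y)\text{ on }\mathbb C,\qquad\check Q(z)=Q(y)\text{ outside }\Omega, \tag{4.5}\\
\check Q(\Phi(\zeta))=k_0\log|\zeta|+h(\zeta),\qquad|\zeta|\le1, \tag{4.6}
\end{gather}
\emph{where $h$ is harmonic in the disc, continuous on its closure, and $h\ge Q(\operatorname{Im}\Phi)\ge0$.}

\textbf{Proof. } For odd $j\ge1$ put
\[
c_j=\frac{2p}\pi\int_0^\pi(\sin\vartheta)^{p-1}\sin j\vartheta\,d\vartheta,\qquad\Phi(\zeta)=\sum_{j\text{ odd}}c_j\zeta^j .
\]
The beta integral gives $c_1=2k_0$. Integrating the derivative of $(\sin\vartheta)^p\sin((j+1)\vartheta)$ over $[0,\pi]$ gives
\begin{equation}
(j+1+p)\,c_{j+2}=(j+1-p)\,c_j . \tag{4.7}
\end{equation}
Hence $c_j\ge0$, $c_j=O(j^{-p})$, the sequence $jc_j$ decreases to zero, and $3c_3<c_1$. Summation of (4.7) yields $2(p-1)\sum c_j=pc_1$, that is, $\Phi(1)=\ell$. Thus $\Phi$ is continuous on the closed disc and, by the definition of the $c_j$,
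\begin{equation}
\operatorname{Im}\Phi(e^{i\vartheta})=p\,\operatorname{sgn}(\sin\vartheta)\,|\sin\vartheta|^{p-1} . \tag{4.8}
\end{equation}

Next consider
\[
A(\zeta)=(1-\zeta^2)\Phi'(\zeta)=c_1-\sum_{j\text{ odd}}\{jc_j-(j+2)c_{j+2}\}\zeta^{j+1} .
\]
The terms in braces are nonnegative and sum to $c_1$, and the first is positive. So $A$ is continuous on the closed disc, with $\operatorname{Re}A>0$ except at $\pm1$. We have
\[
\frac d{d\vartheta}\Phi(e^{i\vartheta})=-\frac{A(e^{i\vartheta})}{2\sin\vartheta},\qquad 0<|\vartheta|<\pi .
\]
Therefore the upper half circle is mapped one-to-one onto the graph of a positive $C^1$ function on $(-\ell,\ell)$, and the lower half circle onto its mirror image. By the argument principle $\Phi$ maps the disc conformally onto the enclosed domain $\Omega$. By symmetry, $\operatorname{Re}\Phi(\zeta)$ has the sign of $\operatorname{Re}\zeta$.

Define $\check Q$ on $\overline\Omega$ by (4.6), with
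\[
h(\zeta)=h(0)+\operatorname{Re}\int_0^\zeta\frac{A(w)-c_1}{2w}\,dw .
\]
At $z=\Phi(\zeta)$ we then have
\begin{equation}
\check Q_x-i\check Q_y=\frac{A(\zeta)}{2\zeta\Phi'(\zeta)}=\frac12\Big(\frac1\zeta-\zeta\Big). \tag{4.9}
\end{equation}
At $\zeta=e^{i\vartheta}$ this gives $\check Q_x=0$ and $\check Q_y=\sin\vartheta$. By (4.1) and (4.8), also $Q'(y)=\sin\vartheta$ there. So $\check Q-Q$ has zero gradient on both arcs and is constant on $\partial\Omega$. Choose $h(0)$ to make this constant zero, and put $\check Q=Q$ outside $\Omega$.

The function $\check Q$ is subharmonic on either side of the arcs and is $C^1$ across them. By Green's formula it is subharmonic across them too. The points $\pm\ell$ are removable by continuity. By (4.9), $\check Q_x$ has the sign of $x$ in $\Omega$. Thus $\check Q$ increases along a horizontal line that moves away from the imaginary axis, until the line meets $\partial\Omega$, where $\check Q=Q(y)$. This proves (4.5). Finally, $Q(\operatorname{Im}\Phi)$ is subharmonic and agrees with $h$ on the circle, so it is at most $h$. $\Box$

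\section{\textbf{The main theorems}}

\textbf{Theorem 1. } \emph{Assume (2.1)--(2.4), (2.6) and (2.7). If}
\begin{equation}
\sigma^2<\infty\qquad\text{or}\qquad\int_1^\infty\frac{\omega(u)}{u^2}\,du<\infty, \tag{5.1}
\end{equation}
\emph{then some estimator is unbiased on $\mathcal F$ with variance $O(1/n)$, uniformly on $\mathcal F$. If (5.1) fails, then $nR_n\to\infty$, and there are no estimators $\hat\theta_n$ for which $\sqrt n(\hat\theta_n-\theta(f))$ is tight uniformly on $\mathcal F$.}

\textbf{Proof. } If $\sigma^2<\infty$, take $T(y)=y$ in (3.2). If the integral is finite we use the construction of Ingham (1934). Define $u_j>0$ by $\omega(u_j)=j$, $j\ge1$. Then
\[
\sum_j\frac1{u_j}=\int_0^\infty\frac{\lfloor\omega(u)\rfloor}{u^2}\,du<\infty .
\]
Let $\kappa$ be the density of a sum of independent variables that are uniform on $[-e/u_j,e/u_j]$, $j\ge1$. It has compact support, and
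\[
|\hat\kappa(u)|\le\prod_{u_j\le|u|}\frac{u_j}{e|u|}\le e\,\hat\psi(u).
\]
For a large fixed $L$, Lemma 1 provides a bounded $T_L$ with $PT_L(t)=(H_L*\kappa)(t)=t$ on $[-M,M]$. Use it in (3.2).

Now let (5.1) fail. By Lemma 3 it suffices to show that, for each constant $v_n=v\ge1$, (3.5) has no solution for large $n$. Otherwise a weak limit in $L^2(\psi)$ of solutions yields a $T$ for which $F(t)=PT(t)-t$ vanishes on $[-M_0,M_0]$. We will show that $F\equiv0$. This contradicts Lemma 2, since $V(L)\to\infty$.

Take a nonzero Schwartz function $w$ with $\hat w$ supported in $[-1,1]$, and put $w_u(t)=w(t)e^{-iut}$. The function $wF$ is integrable, and
\[
\widehat{wF}(u)=\int T(y)(w_u*\psi)(y)\,dy,\qquad|u|\ge2 .
\]
The Fourier transform of $w_u*\psi$ is $\hat w(\cdot+u)\hat\psi$. Differentiation of $\hat\psi(s)=\mathbf Ee^{-Ss^2/2}$ shows that $|\hat\psi^{(j)}(s)|\le C_j|s|^{-j}\hat\psi(s/2)$. Repeated integration by parts therefore gives
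\[
|(w_u*\psi)(y)|\le C_j(1+|y|)^{-j}\hat\psi(u/4),\qquad|u|\ge2,
\]
for every $j$. Since $1/\psi$ grows polynomially, we conclude that $|\widehat{wF}(u)|\le Ce^{-\omega(u/4)}$.

A theorem of Levinson (1936) (see also Koosis (1988, Chapter VII)) states the following. Let $\omega_1$ increase to infinity with $\int_1^\infty u^{-2}\omega_1(u)\,du=\infty$. Then an integrable function that vanishes on an interval and has Fourier transform $O(e^{-\omega_1(|u|)})$ is zero. Hence $wF\equiv0$. Because $w$ has isolated zeros, $F\equiv0$. $\Box$
\bigskip

\textbf{Theorem 2. } \emph{In addition to (2.1)--(2.4), (2.6) and (2.7), assume $\sigma^2=\infty$ and (2.11). Then, with $L_n$ as in (2.12),}
\begin{equation}
R_n\sim\frac{\|\gamma\|^2V(L_n)}n,\qquad\text{as }n\to\infty . \tag{5.2}
\end{equation}
\emph{This risk is attained by estimators $\hat\theta_n$ of the form (3.2) which satisfy}
\begin{equation}
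\sqrt{n/V(L_n)}\,(\hat\theta_n-\theta(f_n))\to_d\mathrm{Normal}\,(0,\|\gamma\|^2) \tag{5.3}
\end{equation}
\emph{under every sequence $f_n\in\mathcal F$.}

\textbf{Proof. } After rescaling we may suppose $b=1$. The theorem rests on two claims.

(I) Let $0<\xi<1$. For large $n$, every $T$ with $\|T\|_\psi^2\le\log n$ and $|PT(t)-t|\le\delta_n$ on $[-M_0,M_0]$ satisfies $|PT(t)-t|\le1$ for $|t|\le\xi L_n$.

(II) Let $\xi>1$ and $L=\xi L_n$. There are bounded functions $T=T^{(n)}$ with
\[
\sup|T-H_L|=o(V(L)^{1/2}),\qquad\sup_{|t|\le M}|PT(t)-t|=O(n^{-1/2}).
\]

By (I) and Lemma 2, Lemma 3 applies with $v_n=\xi V(\xi L_n)$. Note here that $v_n\le L_n^2\le\log n$ eventually. Since $v_n\sim\xi^{3-a}V(L_n)$, letting $\xi\uparrow1$ gives the lower bound in (5.2).

For the upper bound put
\[
Z_n=\frac1{\sqrt{nV(L_n)}}\sum_{i=1}^n\gamma(X_i)\,\varepsilon_i1\{|\varepsilon_i|\le L_n\} .
\]
It has mean 0 and variance $\|\gamma\|^2$. It is asymptotically normal by Lindeberg's theorem, because $L_n=o(\sqrt n)$. Let $T$ be as in (II). The $H_L$ have a common Lipschitz constant, so uniformly in $|t|\le M$
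\[
\mathbf E\big(T(t+\varepsilon)-\varepsilon1\{|\varepsilon|\le L_n\}\big)^2\le V(\xi^2L_n)-V(L_n)+o(V(L_n)).
\]
The bias of $\hat\theta_T$ is $O(n^{-1/2})$, and $V(L_n)\to\infty$. Consequently
\[
\limsup_n\,\sup_{f\in\mathcal F}\mathbf E_f\Big(\sqrt{n/V(L_n)}\,(\hat\theta_T-\theta(f))-Z_n\Big)^2\le\|\gamma\|^2(\xi^{4-2a}-1).
\]
Letting $\xi\downarrow1$ sufficiently slowly with $n$ gives (5.3) and the upper bound in (5.2). It remains to prove the claims.
\medskip

\emph{Claim (I) for $p=1$.} Choose $\xi<b_1<1$, and map the disc onto the strip $|y|<b_1$ by $z=(4b_1/\pi)\operatorname{artanh}\zeta$. By Lemma 4, for a suitable integer $j$ and a large $C$,
\[
U(\zeta)=\log\big|(PT(z)-z)(2+iz)^{-j}\big|-\log(C\log n)\le0 .
\]
On the fixed segment that corresponds to $[-M_0,M_0]$ we have $U\le\log\delta_n$. For real $z=t$ we have $-\log|\zeta|\ge2e^{-\pi|t|/(2b_1)}$. So Lemma 5 gives, for $M_0<|t|\le\xi L_n$,
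\[
|PT(t)-t|\le C(1+L_n)^j(\log n)\exp\{-c(\log n)^{1-\xi/b_1}\}\to0 .
\]

\emph{Claim (II) for $p=1$.} Choose $1<b_2<b_1<\xi$, and let the density $\kappa(x)$ be proportional to $\exp\{-\cosh(\pi x/(2b_1))\}$. It is entire, and decays rapidly and uniformly in the strip $|y|\le b_2$. Shifting the contour gives $|\hat\kappa(u)|\le Ce^{-b_2|u|}$, so Lemma 1 applies. For $|t|\le M$,
\[
|PT_L(t)-t|\le\int_{|s|\ge L-M}(M+|s|)\kappa(s)\,ds\le C\exp\{-c(\log n)^{\xi/b_1}\}=o(n^{-1/2}).
\]
Hence $T=T_L$ will do.
\medskip

From now on $p>1$. Put $\lambda_n=L_n/\ell$. Definition (2.12) has been arranged so that
\begin{equation}
k_0\lambda_n^{p'}\log\lambda_n\sim\tfrac12\log n . \tag{5.4}
\end{equation}

\emph{Claim (I) for $p>1$.} Choose $\xi<\xi_1<1$ and $\eta>0$ with $(1+2\eta)\xi_1^{p'}<1$. Put $\lambda=\xi_1\lambda_n$ and $z=\lambda\Phi(\zeta)$. Then $Q(y)\le\lambda^{p'}h(\zeta)$. By (4.2) and (4.3), for a large $C$ the subharmonic function
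\[
U(\zeta)=\log|PT(z)-z|-(1+\eta)\lambda^{p'}h(\zeta)-C\log\log n
\]
is nonpositive. Let $r=M_0/(\ell\lambda)$. Since $|\Phi(\zeta)|\le\ell|\zeta|$ and $h\ge0$, we have $U\le\log\delta_n$ on $[-r,r]$. By (5.4),
\[
\frac{\log(1/\delta_n)}{\log(4/r)}\sim k_0\lambda_n^{p'},
\]
which eventually exceeds $(1+2\eta)k_0\lambda^{p'}$. Lemma 5 and (4.6) now give, for real $\zeta$ with $r<|\zeta|<1$,
\[
\log|PT(z)-z|\le(1+\eta)\lambda^{p'}\check Q(\Phi(\zeta))+\eta k_0\lambda^{p'}\log|\zeta|+C\log\log n .
\]
The first term is nonpositive, because $\check Q\le Q(0)=0$ on the real axis. Real points with $|z|\le\xi L_n$ have $|\Phi(\zeta)|\le\ell\xi/\xi_1$, so $|\zeta|$ stays away from 1. Since $\lambda^{p'}\asymp\log n/\log\log n$, the right side tends to $-\infty$ uniformly over these points.
\medskip

\emph{Claim (II) for $p>1$.} We correct the function of Lemma 1 by solving a $\bar\partial$-equation with the weight $\check Q$. This device is familiar from the theory of polynomial Bergman kernels (Ameur \emph{et al.} (2010)). Theorem 4.4.2 of H\"ormander (1990) says that, for a subharmonic weight $\phi$ on $\mathbb C$, the equation $\bar\partial w=F$ has a solution with
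\[
\int|w|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|F|^2e^{-\phi},
\]
provided the right side is finite. The integrals are with respect to area. Suppose $\Theta-cy^2$ is subharmonic for some $c>0$. After a dilation we may take $c=2$, and then $\phi=2\Theta-2\log(1+|z|^2)$ is subharmonic. So there is a solution with
\begin{equation}
\int|w|^2e^{-2\Theta}\le C\int|F|^2(1+|z|^2)^2e^{-2\Theta}, \tag{5.5}
\end{equation}
where $C$ depends only on $c$.

Choose $1<\xi_1<\xi$ and $0<\eta<1$ with $(1-\eta)\xi_1^{p'}>1$. Put $\lambda=\xi_1\lambda_n$ and
\[
\Theta(z)=(1-\eta)\lambda^{p'}\check Q(z/\lambda)+\eta y^2/8 .
\]
Since $y^2/4\le Q(y)+C$, Lemma 6 gives
\begin{equation}
2\Theta\le(2-\eta)Q(y)+C\ \text{ on }\mathbb C,\qquad 2\Theta\ge\eta y^2/4\ \text{ for }|x|\ge\ell\lambda . \tag{5.6}
\end{equation}

Let $\kappa$ be the centered normal density with variance $8/\eta$. It satisfies the conditions of Lemma 1. The bias $PT_L(t)-t$ extends to the entire function
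\[
G(z)=\int_{|s|\ge L}(H_L(s)-s)\kappa(z-s)\,ds .
\]
We have $|\kappa(z)|=\kappa(x)e^{\eta y^2/16}$ and $\ell\lambda=(\xi_1/\xi)L$. Therefore
\begin{equation}
|G(z)|\le Ce^{-cL^2+\eta y^2/16},\qquad|x|\le\ell\lambda+1 . \tag{5.7}
\end{equation}
Let $\chi=\chi(x)$ be smooth, with $0\le\chi\le1$ and $|\chi'|\le C$, equal to 1 for $|x|\le\ell\lambda$ and to 0 for $|x|\ge\ell\lambda+1$. By (5.5)--(5.7), the equation $\bar\partial w=G\bar\partial\chi$ has a solution with
\begin{equation}
\int|w|^2e^{-2\Theta}\le CL^4e^{-cL^2}\to0 . \tag{5.8}
\end{equation}
The function $D=w-\chi G$ is entire, and by (5.6)--(5.8)
\begin{equation}
\int|D|^2e^{-(2-\eta)Q(y)}\to0 . \tag{5.9}
\end{equation}

We next deconvolve $D$. By the mean value inequality its $L^2$-norms on horizontal lines are locally bounded in $y$. The Paley--Wiener theorem for strips thus gives
\[
\int|D(x+iy)|^2dx=\frac1{2\pi}\int|\hat D(u)|^2e^{-2uy}\,du .
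\]
Put $y_u=p|u|^{p-1}$, so that $|u|y_u=p|u|^p$ and $Q(y_u)=(p-1)|u|^p$. Integrate over $y_u\le|y|\le y_u+1$ on the side where $uy\le0$, and use $(2-\eta)Q(y_u+1)\le(2-\eta/2)Q(y_u)+C$. This yields
\[
\int e^{-2uy-(2-\eta)Q(y)}\,dy\ge c\exp\big\{(2+\eta(p-1)/2)|u|^p\big\}.
\]
By (5.9), (2.11) and the Schwarz inequality we obtain $\int|\hat D|/\hat\psi\to0$. The inverse Fourier transform $\widetilde T$ of $\hat D/\hat\psi$ therefore satisfies $\sup|\widetilde T|\to0$, and $P\widetilde T=D$ on $\mathbb R$.

Take $T=T_L+\operatorname{Re}\widetilde T$. By Lemma 1 it has the first property in (II). For $|t|\le M$ and large $n$,
\[
PT(t)-t=G(t)+\operatorname{Re}D(t)=\operatorname{Re}w(t).
\]
Since $w$ is analytic for $|x|<\ell\lambda$, the mean value inequality and (5.8) give $|w(t)|\le C\sup_{|z|\le M+1}e^{\Theta(z)}$. By (4.6), $\check Q(z)\le k_0\log|z|+C$ near the origin. Hence, by (5.4),
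\[
\sup_{|z|\le M+1}\Theta(z)\le-(1-\eta)k_0\lambda^{p'}(\log\lambda-C)+C\le-\tfrac12\log n
\]
for large $n$. This is the second property in (II), and the proof is complete. $\Box$

\section{\textbf{Some comments on the conditions and\\ absolutely summable coefficients}}

\textbf{6.1. The conditions.} The symmetric stable density with $\hat\psi(u)=e^{-|u|^\alpha}$, $0<\alpha<2$, satisfies (2.6), (2.7) and
\[
\psi(y)\sim\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2)\,|y|^{-1-\alpha}.
\]
For $\alpha<1$ Theorem 1 gives $R_n=O(1/n)$. For $1\le\alpha<2$ Theorem 2 applies with $b=1$ and $p=\alpha$, so that
\begin{equation}
nR_n\sim\|\gamma\|^2\,\frac{2\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi(2-\alpha)}\,L_n^{2-\alpha} . \tag{6.1}
\end{equation}
At $\alpha=1$ the right side is $4\pi^{-2}\|\gamma\|^2\log\log n$. For $1<\alpha<2$ it has order $(\log n/\log\log n)^{3-\alpha-2/\alpha}$. The hardest stable law, in terms of order, therefore has index $\sqrt2$.

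Student's law with $d\le2$ degrees of freedom has $a=d$, $p=1$ and $b=\sqrt d$. Thus $nR_n\asymp(\log\log n)^{2-d}$ for $d<2$, whereas
\begin{equation}
nR_n\sim2\|\gamma\|^2\log\log\log n,\qquad d=2 . \tag{6.2}
\end{equation}
Adding an independent $\mathrm{Normal}\,(0,s^2)$ variable to a standard Cauchy error gives $p=2$ and $b=s/\sqrt2$. The tails are asymptotically unchanged, but now
\begin{equation}
nR_n\sim\frac{2s}\pi\|\gamma\|^2\Big(\frac{2\log n}{\log\log n}\Big)^{1/2} . \tag{6.3}
\end{equation}

For compact $K$, condition (2.4) forces $\mathcal F$ to be unbounded in $L^2(\nu)$. Our lower bounds then say nothing about norm balls. In the direct model, on the other hand, they extend to a much smaller class and to fixed functions.
\bigskip

\textbf{6.2. Absolutely summable coefficients.} Let $K=I$ on $[0,1]$ with uniform design, and let $f_k$ be the coefficients of $f$ in the trigonometric basis. Let $\mathcal A$ be the Banach space of functions with $\sum|f_k|<\infty$, and $\mathcal A_M$ its ball of radius $M$. Membership of $\mathcal A$ is condition (2.14) of KLR.
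\medskip

\textbf{Theorem 3. } \emph{In this model Theorems 1 and 2 also hold for $\mathcal F=\mathcal A_M$, $M>0$, in place of (2.3) and (2.4). Moreover, assume (2.6) and (2.7), let (5.1) fail, and let $\hat\theta_n$ be any sequence of estimators. Then for all $f$ outside a meagre subset of $\mathcal A$ the sequence $\sqrt n(\hat\theta_n-\theta(f))$ is not tight under $f$. If (2.11) holds as well, then for all $f$ outside a meagre subset}
\begin{equation}
\limsup_{n\to\infty}\frac n{V(L_n)}\mathbf E_f(\hat\theta_n-\theta(f))^2\ge\|\gamma\|^2 . \tag{6.4}
\end{equation}

\textbf{Proof. } The class $\mathcal A_M$ is uniformly bounded, so only the proof of Lemma 3 has to be changed. Its hypothesis was verified in Section 5 for every $M_0>0$. Fix a small $\rho>0$, take $M_0=\rho/3$, and let $\gamma_0$ now be a trigonometric polynomial. Let $\tilde\tau$ be the convolution of $\tau$ with a fixed smooth even probability density on $[-\rho/3,\rho/3]$. Since $s_n\|\tau\|\to0$, the function $s_n\tilde\tau$ and each of its derivatives tend to zero uniformly.

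Replace (3.8) by the law with density $(2\rho)^{-1}+s\gamma_0(x)\tilde\tau(t)$ on $[-\rho,\rho]$. Its mean is again $s\gamma_0(x)$. The number
\[
C_\rho=\sup_{y\in\mathbb R,\,|t|\le\rho}\frac{\psi(y-t)}{\psi(y)}
\]
tends to 1 as $\rho\to0$. We have $d_s\ge(1-o(1))\psi/C_\rho$, and Jensen's inequality with (3.7) gives $\int(\tilde\tau*\psi)^2/\psi\le C_\rho/v_n$. So the bounds on the information and on the divergence change only by the factor $C_\rho^2$, which is harmless as $\rho$ may be arbitrarily small. It remains to prove (3.10).

Let $J(x,w)$, $0\le w\le1$, be the quantile function of $\Pi_s(x,\cdot)$. By the implicit function theorem, $J(x,w)-\rho(2w-1)$ and each of its derivatives tend to zero uniformly. The function $F(x,w)=J(x,2\operatorname{dist}(w,\mathbb Z))$ is defined on the torus, and $F$, $F_x$, $F_w$, $F_{xw}$ are eventually bounded by $5\rho$. By the Parseval identity and the Schwarz inequality, its Fourier coefficients have absolute sum at most $C\rho$, with an absolute constant $C$. For small $\rho$, therefore, all the functions
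\[
f^{(N)}(x)=F(x,Nx),\qquad N=1,2,\ldots,
\]
belong to $\mathcal A_M$.

The Riemann--Lebesgue lemma gives $\theta(f^{(N)})\to c_0s$ as $N\to\infty$. For almost all $(x_1,\ldots,x_n)$, the sequence $(Nx_1,\ldots,Nx_n)$ is equidistributed modulo 1, by Weyl's theorem. Hence the Ces\`aro means in $N$ of $\prod_i\psi(y_i-f^{(N)}(x_i))$ converge almost everywhere to $\prod_id_s(x_i,y_i)$. By Scheff\'e's lemma they converge in $L^1$. This proves (3.10), and with it the first assertion.

Subtracting a known function from the responses transfers the lower bounds to every ball in $\mathcal A$. Risks for lower semicontinuous losses are lower semicontinuous in $f$. So for each $j\ge1$ the set
\[
\big\{f\in\mathcal A:\ \mathbf P_f(\sqrt n\,|\hat\theta_n-\theta(f)|>j)\le\tfrac15\text{ for all }n\ge j\big\}
\]
is closed, and by (3.6) it has empty interior. These sets cover all $f$ at which tightness holds. For (6.4), apply the same argument to the sets on which the normalized risk is at most $(1-1/j)\|\gamma\|^2$ for all $n\ge j$. $\Box$
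\medskip

In particular, for Cauchy errors no estimator is $\sqrt n$-consistent at every $f$ that satisfies condition (2.14) of KLR, although the information bound is finite at each such $f$. Their moment condition (2.3) and their rate condition (2.13) thus cannot both be removed, whatever estimator is used.

\end{document}
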